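# On the number and the typical shape of the local minimizers of the ℓ₀ gradient regularized model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The isotropic ℓ₀ gradient regularized model is designed to restore images with large flat regions. For an image with $N=n^2$ pixels and a forward operator of full column rank, its local minimizers are the solutions of $2^N$ quadratic problems. We ask how many distinct local minimizers there are, and what a uniformly chosen one looks like. Our first three results hold for *regular* data. These include almost every observation in the unconstrained model and, in denoising, almost every observation inside the box. Firstly, the number of local minimizers is $\kappa\lambda^{n^2}\mu^n(1+O(e^{-cn}))$, with absolute constants and $3/2\le\lambda<1.98$. Secondly, the largest flat block of a typical local minimizer has only order $\log N$ pixels, although at least half of the quadratic problems produce a block that crosses the image. Thirdly, the number of nonzero gradients obeys a Gaussian local limit theorem. Finally, we treat denoising with active box constraints. If the true image keeps a margin from the bounds and the Gaussian noise is small relative to that margin, all blocks of a typical local minimizer have diameter $O(\log N)$. The proofs rest on a strict comparison with critical percolation on the triangular lattice.

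Keywords: image restoration, ℓ₀ gradient regularization, local minimizer, block partition, percolation

## 1. Introduction

In image restoration, an image $\underline u\in\mathbf R^N$ with $N=n^2$ pixels is to be recovered from $f=A\underline u+\eta\in\mathbf R^M$, where $A$ is a matrix and $\eta$ is noise. We study the model

$$
(\mathrm P)\qquad \min_{u\in X}\ \frac\alpha2\|Au-f\|^2+\mathcal R(\nabla u),\qquad X:=\{u\in\mathbf R^N:\underline b\le u[i]\le\bar b\ \text{ for all } i\}.
$$

Here $\alpha>0$, $-\infty\le\underline b<\bar b\le+\infty$, and $\nabla$ is the forward difference gradient with Neumann boundary condition. The term $\mathcal R(\nabla u)$ counts the pixels at which the vector $(\nabla u)[i]$ is nonzero. It is used because it favors flat regions separated by sharp edges [16]. Throughout, $A$ has full column rank.

Convergence guarantees for nonconvex models usually concern local minimizers. Feng, Wu and Zeng [5] described those of (P): one prescribes a set of pixels where the gradient must vanish and solves the resulting least squares problem. They noted that different sets may give the same solution. By enumeration they found 140 local minimizers for a $3\times3$ image and 1 651 657 for a $6\times4$ image, and they observed that the values of $\mathcal R$ gather in a middle range. This leads to two questions. *How many local minimizers does a large image have? What do most of them look like?*

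Without the gradient, both questions are easy. By Nikolova's description [14], for unconstrained ℓ₀ regularization with full column rank and generic data, each of the $2^N$ supports gives its own local minimizer. With the gradient, a constraint can be implied by an arbitrarily long chain of other constraints. Local minimizers of the related Potts model are characterized in [10]. Partitions of graphs into connected pieces of prescribed number or size have been studied for sampling [6, 13], and exponential upper and lower bounds on their number are given in [4]. In (P) each constraint ties three pixels, so the underlying structure is a hypergraph. We know of no earlier asymptotic count for (P), nor of a result on its typical local minimizer.

We call the data regular if different block partitions give different local minimizers (definition 3.1). Our contributions are as follows.

- For regular data, we find the number of local minimizers up to an exponentially small relative error, in terms of three absolute constants (theorem 4.1).
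- For regular data, the block sizes of a uniformly chosen local minimizer have exponential tails, and the largest is of order $\log N$ (theorem 4.2). Thus almost no local minimizer has a large flat region.
- For regular data, the histogram of $\mathcal R$ over all local minimizers is asymptotically Gaussian (theorem 4.4).
- For denoising with small Gaussian noise and a true image away from the bounds, the blocks have logarithmic diameter even though the box constraints are active (theorem 4.6).

We represent each block partition by its lightest generating set. This idea is familiar from greedy bases of matroids and from minimal generators in data mining [7]. The representatives form a family closed under taking subsets, so a uniformly chosen one is dominated by fair coin tosses, as in Harris' inequality [8]. The constraints of (P) interact along the triangular lattice, where fair coins are exactly critical. This first comparison therefore gives no exponential estimate, and the main work is to make it strict inside a coupling of two boundary conditions. For this we combine the disagreement coupling of van den Berg and Maes [15] with the method of Aizenman and Grimmett [1], as corrected in [2].

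Section 2 fixes the notation. Section 3 constructs the encoding and the coupling. Section 4 proves the main results, section 5 gives two examples, and section 6 concludes.

## 2. Notations

Let $\Lambda\subset\mathbf Z^2$ be a rectangle. The image domain is $\Lambda_n:=\{1,\dots,n\}^2$, and other rectangles occur only in proofs. For $i\in\Lambda$ put

$$\mathbb B_i:=\{i,\ i+(1,0),\ i+(0,1)\}\cap\Lambda .$$

Then $(\nabla u)[i]=0$ exactly when $u$ is constant on $\mathbb B_i$. When $i$ stands for this constraint, we call it a *site* and say that it *covers* the pixels of $\mathbb B_i$. A site is *full* if it covers three pixels.

Two points of $\mathbf Z^2$ are *adjacent* if they differ by one of the six *directions* $\pm(1,0),\pm(0,1),\pm(1,-1)$. This graph is the triangular lattice, and all distances and paths refer to it. The ball and the sphere of radius $r$ about $o$ are $H_r(o)$ and $\partial H_r(o)$. We omit $o$ when $o=0$. Distinct sites cover a common pixel if and only if they are adjacent, and they then share exactly one. The connected components of a set of sites are its *clusters*.

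**Definition 2.1.** For $S\subseteq\Lambda$, the *block partition* $\pi(S)$ is the finest partition of $\Lambda$ in which each $\mathbb B_i$, $i\in S$, lies within one block. The *closure* $\bar S$ is the set of all $i$ for which $\mathbb B_i$ lies within one block of $\pi(S)$. The block partition of an image $u$ is $\pi(\{i:(\nabla u)[i]=0\})$.

In the notation of [5], $\pi(S)=\mathcal S_\omega$ with $\omega=\Lambda\setminus S$. A block with more than one pixel is the set of pixels covered by a cluster of $S$. The letters $C,c,K$ denote positive absolute constants, which may change from line to line.

**Table 1.** Further notations.

| Symbol | Meaning |
|---|---|
| $Z_n$ | The number of distinct partitions $\pi(S)$, $S\subseteq\Lambda_n$ |
| $u_\pi$ | The unique minimizer of $\Vert Au-f\Vert$ over the $u\in X$ that are constant on each block of $\pi$ |
| $\mathcal U^l$ | The set of local minimizers of (P) |
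| $\mathcal U^l_k$ | The set of $u\in\mathcal U^l$ with $\mathcal R(\nabla u)=k$ |

We use two known results.

**Proposition 2.2 ([5], proposition 3.4 and theorem 3.5).** *We have $\mathcal U^l=\{u_{\pi(S)}:S\subseteq\Lambda_n\}$. If $u\in\mathcal U^l$ has block partition $\pi$, then $u=u_\pi$.*

**Proposition 2.3 ([9]; see also [3]).** *Let each point of the triangular lattice be open independently with probability $p$.*

*(a) If $p<1/2$, the probability of an open path from $0$ to $\partial H_r$ decays exponentially in $r$.*

*(b) If $p=1/2$, an open path in $\Lambda_n$ joins its left and right sides with probability $1/2$.*

## 3. The local minimizer as a random set

### 3.1. Regular data

By proposition 2.2, we always have $\sharp\mathcal U^l\le Z_n$.

**Definition 3.1.** The data $(A,f,X)$ are *regular* if $\pi\mapsto u_\pi$ is injective, that is, if $\sharp\mathcal U^l=Z_n$.

For regular data, proposition 2.2 shows that $u_\pi$ has block partition $\pi$. Hence

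$$\mathcal R(\nabla u_{\pi(S)})=N-\sharp\bar S. \tag{1}$$

**Proposition 3.2.** *The data are regular (a) for almost every $f\in\mathbf R^M$ if $X=\mathbf R^N$, and (b) for almost every $f\in X$ if $A=I$.*

**Proof.** In case (a), $Au_\pi=\Pi_\pi f$, where $\Pi_\pi$ is the orthogonal projection onto $\{Au:u\text{ is constant on the blocks of }\pi\}$. These subspaces are distinct because $A$ is injective. Thus $u_\pi=u_{\pi'}$ with $\pi\ne\pi'$ confines $f$ to one of finitely many proper subspaces. In case (b), the unconstrained solution consists of block means of $f$. It lies in $X$, so (a) applies. □

### 3.2. Reduced sets

Order $\Lambda$ lexicographically, comparing first coordinates first. Give the $k$th site the weight $2^k$, and let $W(S)$ be the total weight of $S$. Of two distinct sets, the heavier contains the last site at which they differ.

**Definition 3.3.** A set $S\subseteq\Lambda$ is *reduced* if it is the lightest set with block partition $\pi(S)$.

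**Lemma 3.4.**

*(a) The map $S\mapsto\pi(S)$ is a bijection from the reduced sets to the block partitions.*

*(b) Every subset of a reduced set is reduced.*

*(c) If $S_1,S_2$ are reduced and at distance at least 2, then $S_1\cup S_2$ is reduced.*

*(d) Whether $S$ is reduced depends only on the part of $\Lambda$ within distance 2 of $S$, and is unchanged when $S$ and $\Lambda$ are translated together.*

*(e) Suppose that every site of $S$ is full and covers a pixel that no other site of $S$ covers. If every site of $\bar S\setminus S$ covers only one pixel, then $S$ is reduced.*

**Proof.** Part (a) is the definition. For (b), let $T\subseteq S$, and suppose that $\pi(T')=\pi(T)$ and $W(T')<W(T)$. Then $(S\setminus T)\cup T'$ is lighter than $S$ and has the same partition.

A reduced set contains no site that covers only one pixel. So if $T$ is reduced and $\pi(T)=\pi(S)$, each $\mathbb B_i$, $i\in T$, lies in a nonsingleton block of $\pi(S)$. In particular, $T$ lies within distance 1 of $S$, which gives (d).

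In (c), take $S=S_1\cup S_2$. The two sets cover disjoint sets of pixels, so $T$ splits into disjoint parts $T_j$ with $\pi(T_j)=\pi(S_j)$. Hence $W(T)\ge W(S_1)+W(S_2)$ and $T=S$.

In (e), we have $T\subseteq S$, and $T$ must cover all the pixels that $S$ covers. Again $T=S$. □

For regular data, choosing a local minimizer uniformly is therefore the same as choosing a reduced set uniformly.

We next exhibit a local obstruction to being reduced. Let

$$P:=\{(1,0),(2,0),(0,1),(1,1)\},\qquad \Phi(x,y):=(-x-y,x).$$

The map $\Phi$ is a lattice rotation of order three. Each direction $d$ equals $\Phi^k(1,0)$ or $\Phi^k(0,1)$ for a unique $k\in\{0,1,2\}$. Put $P_d:=\Phi^kP$, and let $Q_d$ be the set of nonzero points within distance 1 of $P_d$. Since $x+y\ge1$ on $P$,

$$Q_d\subseteq H_3\setminus\{0,-d,-2d,-3d\},\qquad \sharp Q_d\le36. \tag{2}$$

**Lemma 3.5.** *If $H_4(e)\subseteq\Lambda$, then $e+P_d$ is reduced and $\{e\}\cup(e+P_d)$ is not.*

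**Proof.** Take $e=0$. All sites within distance 1 of $P_d$ are full. The set $P$ covers the pixels

$$(1,0),(2,0),(3,0),(0,1),(1,1),(2,1),(0,2),(1,2),$$

and no other full site has its three pixels among these. The pixels $(1,0),(3,0),(0,1),(1,2)$ are each covered once, by four different sites. So $P$ is reduced by lemma 3.4(e).

The sites $(0,0),(0,1),(1,1),(2,0)$ form a path and together cover $\mathbb B_{(1,0)}$. Hence $(1,0)$ can be deleted from $\{0\}\cup P$ without changing the partition.

Neither argument uses the order of the sites. The map $v\mapsto\Phi v+(1,0)$ sends the three pixels of a full site $i$ to those of $\Phi i$, so both arguments apply to every $P_d$. □

Let $V\subseteq\Lambda$, and let $T\subseteq\Lambda\setminus V$ be reduced. We write $\nu_V^T$ for the uniform law on the sets $S\subseteq V$ with $S\cup T$ reduced. Conditioning on the states of some sites gives a law of the same form. Put $s_0:=2^{-37}$.

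**Lemma 3.6.** *For $e\in V$ we have $\nu_V^T(e\in S)\le1/2$. If moreover $H_4(e)\subseteq\Lambda$, $e+P_d\subseteq V$ and $T\cap(e+Q_d)=\emptyset$ for some $d$, then*

$$\nu_V^T(e\in S)\le(1-s_0)/2.$$

**Proof.** Let $a_1$ admissible sets contain $e$, let $a_0$ avoid it, and let $a'$ of the latter contain $e+P_d$. Deleting $e$ gives $a_1\le a_0$.

Under the extra assumptions, lemmas 3.4(b) and 3.5 show that deleting $e$ never produces a set containing $e+P_d$. Hence $a_1\le a_0-a'$. By lemma 3.4(b),(c), the map

$$S\mapsto (S\setminus(e+Q_d))\cup(e+P_d)$$

sends the sets counted by $a_0$ to those counted by $a'$. It is at most $2^{36}$-to-one. Thus $a_1\le(1-2^{-36})a_0$, which implies the claim. □

By revealing the sites one at a time, we can couple $S\sim\nu_V^T$ so that it is contained in a set chosen by independent fair coins. We call this *domination by fair coins*.

### 3.3. A diminished percolation model

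Let $\ell\ge100$. Let $\Sigma\subseteq H_{2\ell-3}$ have mutual distances at least 7, and suppose that every point of $H_{2\ell-7}$ is within distance 10 of $\Sigma$. Each point of $\mathbf Z^2$ is *open* with probability $1/2$, and each point of $\Sigma$ is *marked* with probability $s_0$, all independently.

A marked point $z$ is *blocked* if, for some direction $d$, the open points of $H_3(z)$ are exactly $z+jd$, $-3\le j\le3$. A point is *free* if it is open and not blocked. Let $E$ be the event that a free path joins $H_{\ell+1}$ to $\partial H_{2\ell}$.

The method of [1] needs a rewiring lemma, which cannot be taken for granted [2]. We prove the version that we use.

**Lemma 3.7.** *Let $a,b\in\partial H_{20}$ be distinct and nonadjacent. There are a direction $d$ and connected sets $\Gamma_a\ni a$, $\Gamma_b\ni b$ at distance at least 2, contained in $H_{19}$ apart from $a$ and $b$, such that*

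$$\Gamma_a\cap H_3=\{-d,-2d,-3d\},\qquad\Gamma_b\cap H_3=\{d,2d,3d\}.$$

**Proof.** Each of $a,b$ is within distance 4 of at most one corner of $H_{20}$. Choose $d$ so that both are at distance more than 4 from $\pm20d$. Their neighbors on the induced cycle $\partial H_{19}$, which we call inner neighbors, are then at distance at least 3 from $\pm19d$.

We join an inner neighbor $a'$ of $a$ to $-19d$ by an arc of this cycle, and continue along the ray to $-d$. We likewise join an inner neighbor $b'$ of $b$ to $19d$ and then to $d$. If $a,b$ lie on opposite sides of the line $\mathbf Rd$, each arc is taken on its own side, and the two sets are at distance at least 2.

Otherwise, orient their common side from $-d$ to $d$, choosing the sign of $d$ so that $a$ precedes $b$. Let $a'$ be the first inner neighbor of $a$ and $b'$ the last inner neighbor of $b$. Run the arcs away from each other. Consecutive points of $\partial H_{20}$ share exactly one inner neighbor. A corner has one inner neighbor, and every other point has two. There is a point strictly between $a$ and $b$, and three consecutive points include at most one corner. Hence $b'$ is at least two steps after $a'$ and follows all inner neighbors of $a$, while $a'$ precedes all inner neighbors of $b$. The two sets are again at distance at least 2. □

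**Proposition 3.8.** *We have $\mathbb P(E)\le Ce^{-c\ell}$, uniformly in $\Sigma$.*

**Proof.** Let $\Delta:=H_{2\ell-40}\setminus H_{\ell+39}$. Let $\theta(p,s)$ be the probability of $E$ when the points of $\Delta$ are open with probability $p\in[1/4,1/2]$ and the marks have probability $s\in[s_0/2,s_0]$. A variable is *pivotal* if switching it changes whether $E$ occurs. The proof has two steps.

- *step 1: turn a pivotal point into a nearby pivotal mark*

Suppose that the open or closed state of $v\in\Delta$ is pivotal. Choose $z\in\Sigma$ within distance 10 of $v$. Give $v$ the state in which $E$ fails, and erase the marks in $H_{23}(z)$ one at a time. If $E$ appears, the last mark erased is pivotal.

Otherwise we reach a configuration $\xi$ in which $E$ fails and $v$ is still pivotal, since erasing marks can only help $E$. The states in $H_{20}(z)$ now have no influence on blocking. So $v$ is closed in $\xi$, and opening it creates a free path realizing $E$. Let $a,b$ be the first and last points of this path in $H_{20}(z)$. They lie on $\partial H_{20}(z)$. They are distinct and nonadjacent, because $E$ fails in $\xi$.

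Apply lemma 3.7 about $z$, and let the open points of $H_{20}(z)$ be exactly $\Gamma_a\cup\{z\}\cup\Gamma_b$. Then $E$ occurs. Marking $z$ blocks it. A self-avoiding free path realizing $E$ could then enter or leave $H_{20}(z)$ only at $a$ or $b$, and could not pass from $\Gamma_a$ to $\Gamma_b$ inside. It would use no point of $H_{20}(z)$ other than $a,b$, so it would be free in $\xi$. This is impossible, and the mark at $z$ is pivotal.

- *step 2: integrate a differential inequality*

Step 1 changes only variables in $H_{33}(v)$, and each value of each variable has probability at least $s_0/2$. Differentiating the product measure therefore gives, for some $K\ge1$,

$$|\partial_p\theta|\le\sum_{v\in\Delta}\mathbb P(v\text{ is pivotal})\le K\sum_{z\in\Sigma}\mathbb P(\text{the mark at }z\text{ is pivotal})=-K\,\partial_s\theta .$$

So $\theta(1/2-t,s_0-Kt)$ is nondecreasing for $0\le t\le s_0/(2K)$, and

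$$\mathbb P(E)\le\theta\big(1/2-s_0/(2K),\,s_0/2\big).$$

The event $E$ requires an open path across $\Delta$. Proposition 2.3(a) and a union bound over its starting point complete the proof. □

### 3.4. Loss of memory of the boundary

**Theorem 3.9.** *Let $\ell\ge1$, and let $\Lambda,\Lambda'$ be rectangles with $\Lambda\cap H_{2\ell+2}=\Lambda'\cap H_{2\ell+2}$. Let $V\subseteq\Lambda\cap H_{2\ell}$. Let $T,T'$ be reduced in $\Lambda,\Lambda'$ respectively, and disjoint from $H_{2\ell}$. Then $S\sim\nu_V^T$ and $S'\sim\nu_V^{T'}$ can be coupled so that, with probability at least $1-Ce^{-c\ell}$, they have the same clusters meeting $H_\ell$ and these clusters lie in $H_{2\ell-1}$.*

**Proof.** We may assume $\ell\ge100$. Let $\Sigma$ be a maximal subset, with mutual distances at least 7, of

$$\{z\in H_{2\ell-3}:\ z\notin V\ \text{ or }\ H_4(z)\subseteq V\}.$$

Every point of $H_{2\ell-7}$ is within distance 4 of the displayed set, and hence within distance 10 of $\Sigma$.

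Take independent uniform variables $U_e\in[0,1]$, $e\in\mathbf Z^2$. Call $e$ open if $U_e\le1/2$. Call $e\in\Sigma$ marked if $U_e\in(\frac{1-s_0}2,\frac12]\cup(1-\frac{s_0}2,1]$. This is the model of section 3.3. The proof has three steps.

- *step 1: explore from the outside*

Start with $R:=\mathbf Z^2\setminus H_{2\ell}$. As long as some unexamined site of $V$ is adjacent to $R$, examine the first such site $e$. Put $e$ in $S$ if $U_e$ is at most its conditional probability of belonging to $S$, given the sites already examined. Do the same for $S'$.

Call $e$ *sheltered* if $e\in\Sigma$ and the current $R$ misses $e+Q_d$ for some $d$. A sheltered site is added to $R$ if $U_e\le(1-s_0)/2$. Any other site is added if $U_e\le1/2$.

We claim that every site put in $S$ or $S'$ is added to $R$. For an unsheltered site this is the first part of lemma 3.6. Let $e$ be sheltered. By induction, $T,T'$ and the revealed parts of $S,S'$ lie in $R$, so they miss $e+Q_d$. No site of $e+P_d$ has a neighbor in $R$, so none has been examined. Also $H_4(e)\subseteq V$. The second part of lemma 3.6 therefore applies to both conditional laws.

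- *step 2: complete the two sets identically*

When the exploration stops, the set $V_0$ of unexamined sites is at distance at least 2 from $R$. By lemma 3.4(b)–(d), both conditional laws on $V_0$ equal $\nu_{V_0}^\emptyset$. We use the same sample for both. If $R\cap H_\ell=\emptyset$, the clusters meeting $H_\ell$ are then common to $S,S'$ and lie in $V_0\subseteq H_{2\ell-1}$.

- *step 3: show that $R\cap H_\ell\neq\emptyset$ implies $E$*

Suppose that a blocked point $z$ is added to $R$. It is open and marked, so it was not sheltered. At that time $R\cap H_3(z)$ consisted of open points, and so lay on the open segment through $z$. It contained a neighbor $z-d$ of $z$. It also met $z+Q_d$, so by (2) it contained some $z+jd$ with $1\le j\le3$. Thus both halves of the segment were reached before $z$. Both halves are free, because $\Sigma\cap H_3(z)=\{z\}$.

It follows by induction that every unblocked site added to $R$ is joined to $\partial H_{2\ell}$ by a free path. Indeed, such a site either lies on $\partial H_{2\ell}$, or is adjacent to an unblocked site added earlier, or lies on a half segment that was reached earlier.

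If $R$ meets $H_\ell$, it contains an unblocked site of $H_{\ell+1}$, so $E$ occurs. Proposition 3.8 completes the proof. □

## 4. The number and the shape of the local minimizers

### 4.1. The number of local minimizers

**Theorem 4.1.** *There are absolute constants $\kappa,\mu>0$ and $\lambda\in[3/2,\,118^{1/7}]$ such that*

$$Z_n=\kappa\,\lambda^{n^2}\mu^{n}\big(1+O(e^{-cn})\big).$$

*For regular data, this is the number of local minimizers of* (P).

**Proof.** The proof has three steps.

- *step 1: write $\log Z_n$ as a sum of almost local terms*

For $i\in\Lambda$, let $V_i$ consist of $i$ and all earlier sites. Put

$$G(t):=-\log\nu_{V_i}^\emptyset(i\notin S)\in[0,\log2],$$

where $t=(t_1,\dots,t_4)$ lists the numbers of columns to the left and right of $i$ and of rows below and above it. This is well defined by lemma 3.4(d). The ratios of the numbers of reduced subsets telescope, so $\log Z_n$ is the sum of these terms over $i\in\Lambda_n$.

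To compare two terms, translate both sites to $0$, condition on the sites outside $H_{2\ell}$, and apply theorem 3.9 with $\ell=\lfloor r/2\rfloor-1$. We obtain

$$|G(t)-G(t')|\le Ce^{-cr}\quad\text{if }\min(t_j,r)=\min(t'_j,r)\text{ for all }j. \tag{3}$$

Hence $G$ extends by limits to infinite arguments, and (3) still holds.

- *step 2: separate the bulk, the sides and the corners*

For $J\subseteq\{1,2,3,4\}$, let $t^J$ be $t$ with the entries outside $J$ replaced by $\infty$. Put

$$G_J(t):=\sum_{J'\subseteq J}(-1)^{\sharp(J\setminus J')}G(t^{J'}).$$

Then $G=\sum_JG_J$, and $G_J$ depends only on $t_j$, $j\in J$. For $J\ne\emptyset$, pair the terms that differ in the index of the largest such $t_j$. By (3),

$$|G_J(t)|\le C\exp\big(-c\max_{j\in J}t_j\big).$$

Now sum over $i\in\Lambda_n$. The empty set contributes $n^2G_\emptyset$. Up to errors $O(e^{-cn})$, a single side contributes a constant times $n$, and two adjacent sides contribute a constant. If $J$ contains opposite sides, then $\max_{j\in J}t_j\ge(n-1)/2$ and the contribution is $O(e^{-cn})$. This proves the formula.

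- *step 3: bound $\lambda$*

Let $Y(V)$ count the partitions $\pi(S)$ with $S\subseteq V$. For any site $g$ we have $Y(V)\le2Y(V\setminus\{g\})$. Let $i=(x,y)$ be full and $g=(x-1,y+1)$. No earlier site covers $(x+1,y)$, and only $g$ among the earlier sites can cover $(x,y+1)$. Adding $i$ thus turns the partitions generated within $V_i\setminus\{i,g\}$ into distinct new ones. Hence

$$Y(V_i)\ge Y(V_i\setminus\{i\})+Y(V_i\setminus\{i,g\})\ge\tfrac32\,Y(V_i\setminus\{i\}),$$

and $\lambda\ge3/2$.

The six neighbors of an interior site $i$ form three consecutive pairs, one for each pixel of $\mathbb B_i$. If $\bar S$ contains an arc of neighbors meeting all three pairs, then $i\in\bar S$. Exactly $3+6+1=10$ sets of neighbors contain such an arc, counted by sizes 4, 5 and 6. So $\bar S\cap H_1(i)$ takes at most $128-10=118$ values. Translates of $H_1$ tile the lattice and $\bar S$ determines $\pi(S)$, so $Z_n\le118^{N/7}2^{O(n)}$. □

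### 4.2. The size of the blocks

**Theorem 4.2.** *Let the data be regular, and let $u$ be uniform on $\mathcal U^l$.*

*(a) The block of $u$ containing a given pixel has at least $k$ pixels with probability at most $Ce^{-ck}$.*

*(b) With probability tending to one as $n\to\infty$, the largest block of $u$ has between $c\log N$ and $C\log N$ pixels.*

**Proof.** Let $S$ be a uniform reduced set.

(a) Call $o\in\ell\mathbf Z^2$ *bad* if $S\cap H_{2\ell}(o)$ contains a path from $H_\ell(o)$ to $\partial H_{2\ell}(o)$. By theorem 3.9,

$$\mathbb P\big(o\text{ is bad}\ \big|\ S\setminus H_{2\ell}(o)\big)\le\varepsilon:=Ce^{-c\ell}. \tag{4}$$

Link two points of $\ell\mathbf Z^2$ if their distance is at most $3\ell$. This graph has degree 36. So at most $K^j$ connected sets of $j$ points contain a given point, with $K$ independent of $\ell$. Each such set has at least $j/61$ points at mutual distances greater than $4\ell$. By (4), all its points are bad with probability at most $\varepsilon^{j/61}$. Fix $\ell$ with $K\varepsilon^{1/61}\le1/2$.

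A block with at least $k$ pixels, $k$ large, comes from a cluster with at least $k/3>\sharp H_{2\ell}$ sites. The balls $H_\ell(o)$ cover the lattice, and those that meet this cluster have bad centers. These centers form a connected set of at least $k/(3\,\sharp H_\ell)$ points, which contains one of boundedly many points near the given pixel. This proves (a).

(b) The upper bound follows from (a) and a union bound. For the lower bound, put $k:=\lfloor\frac14\log_2N\rfloor$. Let $L$ be a horizontal segment of $k$ sites at distance at least 3 from $\mathbf Z^2\setminus\Lambda_n$. It is reduced by lemma 3.4(e). Let $L^+$ be the set of the $3k+4$ sites within distance 1 of $L$.

The set $(S\setminus L^+)\cup L$ is always reduced. So, given $S\setminus L^+$, we have $S\cap L^+=L$ with probability at least $2^{-3k-4}\ge N^{-3/4}/16$. We can choose $cN/k$ segments with disjoint sets $L^+$. The probability that none of them is a cluster of $S$ is at most $\exp(-cN^{1/4}/k)$. □

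On average, the local minimizers also retain a fixed share of the noise.

**Corollary 4.3.** *Let $X=\mathbf R^N$, and let $\eta$ have independent $\mathcal N(0,\gamma^2)$ entries, $\gamma>0$. Given $f$, choose $u$ uniformly from $\mathcal U^l$. For every true image,*

$$\mathbb E\|A(u-\underline u)\|^2\ge\gamma^2N/8 .$$

**Proof.** The data are almost surely regular, so the partition $\pi$ of $u$ is uniform and independent of $\eta$. We have $\|A(u_\pi-\underline u)\|\ge\|\Pi_\pi\eta\|$, and the rank of $\Pi_\pi$ is the number of blocks. A pixel is covered by at most three sites. By domination by fair coins, it is a singleton block with probability at least $1/8$. □

### 4.3. The distribution of the regularization term

**Theorem 4.4.** *Let the data be regular. Let $m_n$ and $\sigma_n^2$ be the mean and variance of $\mathcal R(\nabla u)$ for $u$ uniform on $\mathcal U^l$. There are absolute constants $\rho\in(0,1)$ and $\sigma>0$ such that $m_n=\rho N+O(n)$ and $\sigma_n/n\to\sigma$. Moreover,*

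$$\sup_{k\in\mathbf Z}\left|\,\sigma_n\frac{\sharp\mathcal U^l_k}{\sharp\mathcal U^l}-\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(k-m_n)^2}{2\sigma_n^2}\Big)\right|\longrightarrow0 .$$

**Proof.** We use the cumulant method, as in [11], and extract a Bernoulli part, as in [12]. By (1), $\mathcal R=\sum_i\chi_i$, where $\chi_i$ is the indicator of $i\notin\bar S$. It is determined by the clusters of $S$ that meet $H_1(i)$. The proof has three steps.

- *step 1: bound the cumulants*

Fix $q\ge2$. Let $i_1,\dots,i_q$ be sites whose largest distance $D$ from $i_1$ is large. Among the values $\ell=\lfloor10^{-t}D\rfloor$, $1\le t\le q$, there is one for which no site has distance in $[\ell,4\ell]$ from $i_1$. This splits the sites into a near group and a nonempty far group.

For a far site $i$, compute $\chi_i$ from $S\cap H_{2\ell}(i)$ alone. By theorem 3.9, this changes its value with probability at most $Ce^{-c\ell}$. The modified variables depend only on $S\setminus H_{2\ell}(i_1)$. By the same theorem, conditioning on that set changes the mean of any product of near variables by at most $Ce^{-c\ell}$.

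All mixed moments therefore factor between the groups, up to errors $C_qe^{-c\ell}$. The joint cumulant of $\chi_{i_1},\dots,\chi_{i_q}$ is a polynomial in these moments that vanishes when they factor exactly. It is thus at most $C_qe^{-c_qD}$ in absolute value. Summing over the sites, every cumulant of $\mathcal R$ is $O(N)$.

Theorem 3.9 also shows that $\mathbb E\chi_i$, and $\operatorname{Cov}(\chi_i,\chi_{i+v})$ for fixed $v$, converge exponentially fast as the distance from $i$ to the boundary grows. Hence $m_n=\rho N+O(n)$ and, by dominated convergence, $\sigma_n^2/N$ has a limit $\sigma^2$.

- *step 2: extract independent coins*

Let $\Theta:=\{i\in3\mathbf Z^2:H_2(i)\subseteq\Lambda_n\}$. Call $i\in\Theta$ *isolated* if none of its six neighbors is in $S$, and let $F$ be the number of isolated sites. By domination by fair coins, $F$ is stochastically at least a binomial variable with parameters $\sharp\Theta$ and $1/64$.

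Condition on $S\setminus\Theta$, which determines the isolated sites, and on the states of the other sites of $\Theta$. By lemma 3.4(c),(e), the isolated sites belong to $S$ independently with probability $1/2$. Such a site lies in $\bar S$ only if it lies in $S$, and it then adds only itself to $\bar S$. So $\mathcal R$ is conditionally a constant minus a sum of $F$ fair coins. It follows that $0<\rho<1$, that $\sigma_n^2\ge\mathbb EF/4\ge cN$ for large $n$, and that

$$|\mathbb E e^{\mathrm it\mathcal R}|\le\mathbb E|\cos(t/2)|^F\le e^{-cNt^2},\qquad|t|\le\pi. \tag{5}$$

- *step 3: conclusion*

By steps 1 and 2, the cumulants of $(\mathcal R-m_n)/\sigma_n$ of order at least three tend to zero. Its characteristic function therefore tends to $e^{-t^2/2}$. By (5), that function is bounded by $e^{-ct^2}$ for $|t|\le\pi\sigma_n$. Fourier inversion on $\mathbf Z$ and dominated convergence give the result, uniformly in $k$. □

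### 4.4. Denoising with active box constraints

Now let $A=I$, and allow $f\notin X$. On each block, $u_\pi$ is the mean of $f$ clipped to $[\underline b,\bar b]$. Neighboring blocks can be clipped to the same value and merge, so the data need not be regular.

**Proposition 4.5.** *Let $A=I$. For almost every $f$, if $k$ entries of $f$ lie outside $[\underline b,\bar b]$, then $8^{-k}Z_n\le\sharp\mathcal U^l\le Z_n$.*

**Proof.** By domination by fair coins, at least $8^{-k}Z_n$ partitions have these $k$ pixels as singleton blocks. Their unconstrained solutions are distinct by proposition 3.2(a). These solutions agree at the $k$ pixels and lie in the box elsewhere, so they remain distinct after clipping. □

For a fixed finite box and a fixed Gaussian noise level, $k$ is typically of order $N$. The blocks nevertheless stay small.

**Theorem 4.6.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $A=I$ and $\underline b+\delta\le\underline u[i]\le\bar b-\delta$ for all $i$. Let $\eta$ have independent $\mathcal N(0,\gamma^2)$ entries, with $0<\gamma\le\gamma_0\delta$. Given $f$, choose $u$ uniformly from $\mathcal U^l$. Then the block of $u$ containing a given pixel has diameter at least $r$ with probability at most $Ce^{-cr}$, the probability being over both $\eta$ and $u$. In particular, with probability tending to one, all blocks have diameter at most $C\log N$.*

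**Proof.** The proof has three steps.

- *step 1: localize the effect of the box*

Call $\pi$ *realized* if it is the block partition of $u_\pi$. By proposition 2.2, local minimizers correspond bijectively to realized partitions. So, given $f$, the reduced set $S$ of $u$ is uniform subject to $\pi(S)$ being realized.

Call a connected set of pixels *extreme* if the mean of $f$ on it is outside $(\underline b,\bar b)$. Let $\mathcal D$ be the union of the extreme sets. A given connected set $B$ is extreme with probability at most $\varepsilon_1^{\sharp B}$, where $\varepsilon_1:=2\exp(-1/(2\gamma_0^2))$.

Almost surely, disjoint nonempty sets have different means. Then $\pi$ fails to be realized exactly when some $\mathbb B_i$ meets at least two blocks, and the blocks it meets all have means at most $\underline b$ or all have means at least $\bar b$. Such blocks lie in $\mathcal D$. Whether a subset of $\mathcal D$ is a block of $\pi(S)$ depends only on the sites of $S$ within distance 1 of $\mathcal D$. Consequently (4) still holds, given $f$, whenever $H_{2\ell+1}(o)$ misses $\mathcal D$.

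- *step 2: cover a long block by unlikely pieces*

We use two kinds of *pieces*. The first is a ball $H_{2\ell+1}(o)$ with $o\in\ell\mathbf Z^2$. It has mass 1 and cost $\varepsilon$, and it *occurs* if $o$ is bad and the ball misses $\mathcal D$. The second is the $(4\ell+2)$-neighborhood of a specified connected set $B\subseteq\Lambda_n$. It has mass $\sharp B$ and cost $\varepsilon_1^{\sharp B}$, and it occurs if $B$ is extreme.

Pairwise disjoint pieces all occur with probability at most the product of their costs. To see this, apply step 1 to the balls given $f$, and then use the independence of the noise on disjoint sets.

Suppose that the block of the given pixel has diameter at least $r$, with $r$ large compared with $\ell$. As in theorem 4.2, it is covered by balls $H_{2\ell+1}(o)$ with bad centers. Each of these either occurs or lies in an occurring piece of the second kind.

Take a shortest sequence of occurring pieces, with consecutive pieces at distance at most 1, that leads from the given pixel to a pixel at distance at least $r/2$. Its total mass is at least $r/(16\ell+10)$. Nonconsecutive pieces are disjoint. Treating the odd and even positions separately, a given sequence of this kind occurs with probability at most the product of the square roots of its costs.

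- *step 3: sum over the sequences*

Within distance 1 of a piece of mass $w$ there are at most $Kw$ balls, and at most $K\ell^2wK^k$ pieces of the second kind with mass $k$. Here $K$ is independent of $\ell$. The same bounds with $w=1$ apply to the first piece.

Multiply the probability bound of each sequence by the exponential of its total mass. The sum over sequences of $m$ pieces is at most $\beta^m$, where

$$\beta:=eK\sqrt\varepsilon+K\ell^2\sum_{k\ge1}k\,\big(eK\sqrt{\varepsilon_1}\big)^k .$$

Choose first $\ell$ and then $\gamma_0$ so that $\beta\le1/2$. The required probability is then at most $\exp(-r/(16\ell+10))$ for large $r$. A union bound gives the last assertion. □

## 5. Examples

We give two examples that can be checked by hand.

**(a) The $3\times3$ image.** We count the closures $\bar S$ according to their intersection with the sites $(1,1)$, $(2,1)$ and $(1,2)$.

**Table 2.** The number of closures in $\Lambda_3$.

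| | neither $(2,1)$ nor $(1,2)$ | only $(2,1)$ | only $(1,2)$ | both |
|---|---|---|---|---|
| $(1,1)\notin\bar S$ | 24 | 18 | 18 | 12 |
| $(1,1)\in\bar S$ | 24 | 16 | 16 | 12 |

The total is $Z_3=140$. This is exactly the number of local minimizers computed in [5, section 5(b)] for a Gaussian blur and the box $[0,1]$. The data of that experiment are therefore regular, although its box constraints are active.

**(b) Choosing the quadratic problem uniformly.** Let $S$ be uniform among all $2^N$ subsets of $\Lambda_n$. By proposition 2.3(b), with probability at least $1/2$ the local minimizer $u_{\pi(S)}$ has a block joining the left and right sides of the image. For regular data, theorem 4.2(a) shows that only a fraction $O(e^{-cn})$ of the local minimizers have such a block. Thus at least half of the quadratic problems have their solutions in an exponentially small part of $\mathcal U^l$. Removing repeated solutions changes the typical geometry as well as the count.

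## 6. Conclusions and discussion

For regular data, the local minimizers of (P) form a combinatorial family that depends only on the size of the image. We obtained its asymptotic size, the order of its typical largest block, and the limiting distribution of the regularization term. Almost all its members lack the large flat regions for which the model is used. Convergence to some local minimizer is therefore a weak guarantee on its own. Our results describe the whole set $\mathcal U^l$, and make no claim about which member a particular algorithm selects.

Several questions remain.

- We have not determined $\lambda$, $\mu$, $\kappa$, $\rho$ or $\sigma$, and the decay rates given by the proofs are very small.
- For a general blur with active box constraints, the data may not be regular. Our results then give only upper bounds: there are at most $Z_n$ local minimizers, and at most $CNe^{-ck}Z_n$ of them have a block of $k$ or more pixels.
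- Local minimizers with far fewer than $\rho N$ nonzero gradients are atypical. It would be interesting to find the sparsity at which a uniform element of $\mathcal U^l_k$ first has a block of size comparable to $N$.
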